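\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\ot}{\overline{\theta}}
\allowdisplaybreaks

\title{Adaptive PAC-Bayesian Model Selection for Heavy-Tailed Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alquier \cite{Alq} proved that, for a bounded loss, a randomized estimator
can select among models at a rate that adapts to the margin and to the
dimension. We show that, for i.i.d.\ observations, boundedness can be dropped
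and no tail condition has to replace it. The margin assumption, which only
involves second moments, is enough for the same oracle inequality, with
leading constant one, exponential deviations, and without the $\log\log N$
term. The same estimator adapts, at the optimal rate, to a margin assumption
on a moment of unknown order $p\in(1,2]$, so the losses may even have
infinite variance.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper deals with model selection for a general loss function, when the
statistician knows neither the complexity of the models nor anything about the
tails of the loss. We begin with the setting.

\subsection{Setting and notations}

We observe $N\geq 4$ independent variables $Z_{1},\dots,Z_{N}$ with the same
unknown distribution $P$ on a measurable space $\mathcal{Z}$. The parameter
set $\Theta$ is a measurable space in which points are measurable. The loss
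$(\theta,z)\mapsto\ell_{\theta}(z)\in\mathbb{R}$ is jointly measurable and each
$\ell_{\theta}$ is $P$-integrable. The risk and the empirical risk are
$$ R(\theta)=P(\ell_{\theta}),\qquad
r(\theta)=\frac{1}{N}\sum_{j=1}^{N}\ell_{\theta}(Z_{j}), $$
and we suppose that $R$ has a minimizer $\ot\in\Theta$.

For a probability measure $\pi$ on $\Theta$ we write $\pi(f)=\int f\,d\pi$, and
$\pi_{\exp(f)}$ is the probability measure whose density with respect to $\pi$
is proportional to $e^{f}$. The symbols $\PP$ and $\EE$ refer jointly to the
sample and to the random draws made by the statistician.

\begin{dfn}[Margin assumption]
For $p\in(1,2]$, let $V_{p}(\theta)=P(|\ell_{\theta}-\ell_{\ot}|^{p})$. Given
$\kappa\geq 1$ and $c>0$, we say that $\MA(p,\kappa,c)$ holds if
$$ \forall\theta\in\Theta,\qquad
V_{p}(\theta)^{\kappa}\leq c\,\bigl[R(\theta)-R(\ot)\bigr]. $$
\end{dfn}

For $p=2$ this is the assumption used in \cite{Alq}, which goes back to Mammen
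and Tsybakov \cite{MT}.

\begin{dfn}[Models and dimensions]
We are given a finite or countable family $(\Theta_{i})_{i\in I}$ of measurable
subsets of $\Theta$, a prior $\pi^{i}$ on each $\Theta_{i}$, and positive
weights $\mu(i)$ with sum one. We set $R_{i}=\inf_{\Theta_{i}}R$,
$\Delta_{i}=R_{i}-R(\ot)$ and, following Catoni \cite{Cat07},
$$ d_{i}=\sup_{\beta>0}\,\beta\bigl[\pi^{i}_{\exp(-\beta R)}(R)-R_{i}\bigr]
\in[0,+\infty]. $$
\end{dfn}

The dimension $d_{i}$ depends on $P$, so an estimator may not use it.

\subsection{Margin adaptivity and unbounded losses}

Extending the work of Catoni \cite{Cat07} on classification, Alquier
\cite[Theorem 3.2]{Alq} proved the following. Suppose that
$0\leq\ell_{\theta}\leq C$, that $\MA(2,\kappa,c)$ holds and that the $d_{i}$
are finite. One can then select $\tilde{\theta}$ among draws from the Gibbs
posteriors $\pi^{i}_{\exp(-\beta r)}$, where $\beta\leq N$ ranges over
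$1,2,4,\dots$, so that with probability at least $1-4\varepsilon$
\begin{equation}\label{old}
R(\tilde{\theta})\leq\inf_{i\in I}\Bigl\{R_{i}+\mathcal{C}(\kappa,c,C)
\max\Bigl[\bigl(\Delta_{i}^{1/\kappa}\,\overline{u}_{i}\bigr)^{\frac12},\,
\overline{u}_{i}^{\frac{\kappa}{2\kappa-1}}\Bigr]\Bigr\},
\end{equation}
where $N\overline{u}_{i}=d_{i}+\log\frac{1+\log_{2}N}{\varepsilon\mu(i)}$.
(That theorem has a further parameter $q$, and we quote the best case $q=1$.)
Other margin-adaptive methods for bounded losses use hold-out \cite{BM} or local
Rademacher complexities \cite{AB}. Bounds in terms of
$\pi_{\exp(-\beta R)}(R)$ for bounded or sub-Gaussian least squares are due to
Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ}.

For unbounded losses, empirical risk minimization has been studied under
further moment conditions \cite{MvdG,Dinh}, and generalized Bayesian estimators
under central and witness conditions by Gr\"unwald and Mehta \cite{GM}.
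The closest work to ours is that of Audibert and Catoni \cite{AC}. They build a
posterior from truncated differences of losses and obtain localized bounds with
exponential deviations from second moments only. They work in one model, with a
temperature tuned from the constant in the variance bound, and leave adaptation
to this constant aside \cite[Remark 2.1]{AC}. The posteriors of Baraud and Romon
\cite{BR} also rest on robust pairwise comparisons, with tuning parameters fixed
in advance.

Tuning parameters of robust estimators are commonly chosen by Lepski's method
\cite{Lep}, as in \cite{Cat12}. Median-of-means comparisons, which Lerasle and
Oliveira \cite{LO} analysed under a margin assumption, are another possibility.
With the usual union bound, these methods pay the logarithm of the size of the
grid. This is also the origin of the $\log\log N$ in \eqref{old}.

\subsection{Truncation of the loss differences}

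The estimator in \eqref{old} does need an assumption on the tails.

\begin{exm}
Let $M\geq N^{2}$, let $P$ be uniform on $\{1,\dots,M\}$, and take the single
model $\Theta=\{0,\dots,M\}$ with $\pi(0)=1/2$ and $\pi(k)=1/(2M)$ for
$k\geq 1$. Set $\ell_{0}=0$ and $\ell_{k}(z)=1-\sqrt{M}\,\mathbf{1}_{\{z=k\}}$.
For $k\geq1$ we have $R(k)=1-M^{-1/2}\geq 1/2$ and $V_{2}(k)=2R(k)$. Thus
$\MA(2,1,2)$ holds, and the dimension is at most $\sup_{y>0}ye^{-y}\leq 1$.
The parameter $k=Z_{1}$ has $r(k)\leq 1-\sqrt{M}/N$, so that
$$ \forall\beta\geq1,\qquad
\pi_{\exp(-\beta r)}(0)\leq M\exp\bigl(1-\sqrt{M}/N\bigr). $$
For any $N$, with probability tending to one as $M\to\infty$, all the candidates
in \eqref{old} have excess risk at least $1/2$.
\end{exm}

As in \cite{Alq,AC}, we therefore truncate differences of losses.

\begin{dfn}
Let $n=\lfloor N/4\rfloor$ and let $B_{1},\dots,B_{4}$ be fixed disjoint subsets
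of $\{1,\dots,N\}$ of size $n$. Let $\psi(y)=\max(-1,\min(y,1))$. For
$\lambda>0$ and $b\in\{1,2,3,4\}$, we set
$$ S^{b}_{\lambda}(\theta,\theta')=\sum_{j\in B_{b}}
\psi\Bigl(\frac{\lambda}{n}(\ell_{\theta}-\ell_{\theta'})(Z_{j})\Bigr),
\qquad
v_{\lambda}(\theta)=2n\Bigl(\frac{\lambda}{n}\Bigr)^{p}V_{p}(\theta). $$
\end{dfn}

The exponent $p\in(1,2]$ and the function $v_{\lambda}$ appear only in the
analysis. The next lemma is the only deviation inequality that we use.

\begin{lemma}\label{laplace}
For all $\lambda>0$, $m\in\mathbb{R}$ and $(\theta,\theta')\in\Theta^{2}$,
$$ \EE\exp\Bigl\{m\Bigl(S^{b}_{\lambda}(\theta,\theta')
-\lambda[R(\theta)-R(\theta')]\Bigr)\Bigr\}
\leq\exp\Bigl\{e^{|m|}\bigl[v_{\lambda}(\theta)+v_{\lambda}(\theta')\bigr]\Bigr\}. $$
\end{lemma}

\begin{proof}
As $\psi$ is odd, we may assume $m\geq0$. For every real $y$,
$$ e^{m\psi(y)}\leq 1+my+e^{m}|y|^{p}. $$
For $|y|\leq1$ this follows from the exponential series and $y^{2}\leq|y|^{p}$.
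For $y>1$ it is clear, and for $y<-1$ the right-hand side is at least $1$
because $e^{m}\geq m$. Apply this to each term of $S^{b}_{\lambda}$, take
expectations, and use independence, $1+y\leq e^{y}$ and
$P(|\ell_{\theta}-\ell_{\theta'}|^{p})\leq 2V_{p}(\theta)+2V_{p}(\theta')$.
\end{proof}

\subsection{Main results}

We construct an estimator $\hat{\theta}$ from the priors, the weights and the
confidence level $\varepsilon$ alone. Our main result, Theorem \ref{main}, states
that under $\MA(p,\kappa,c)$, with probability at least $1-\varepsilon$,
$$ R(\hat{\theta})\leq\inf_{i:\,u_{i}\leq1}\Bigl\{R_{i}+\mathcal{C}(p,c)
\max\Bigl[\Delta_{i}^{\frac{1}{p\kappa}}u_{i}^{\frac{p-1}{p}},\,
u_{i}^{\frac{\kappa(p-1)}{p\kappa-1}}\Bigr]\Bigr\}, $$
where $Nu_{i}=d_{i}+\log\frac{9}{\varepsilon\mu(i)}$. For $p=2$ this is
\eqref{old} with the boundedness assumption and the $\log\log N$ both removed.
For $p<2$ it covers losses with infinite variance. We know of no earlier
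inequality of this form under the margin assumption alone. In one respect
\cite{Alq} is more general: it allows observations that are not identically
distributed, which we treat only in part (Remark \ref{noniid}).

Section \ref{fixed} studies one posterior at one temperature. Section
\ref{selection} contains the new step, a choice of the temperature that needs no
estimate of the variance and pays nothing for the size of the grid. It then gives
the oracle inequalities and a matching lower bound. The proofs are in Section
\ref{proofs}.

\section{Localized bounds at a fixed temperature}\label{fixed}

\subsection{The localized risk}

\begin{dfn}
For a probability measure $\pi$ on $\Theta$ and $\lambda>0$, let
$$ G_{\pi}(\lambda)=\pi_{\exp(-\lambda R)}(R). $$
\end{dfn}

We recall some standard facts from the localization method of \cite{Cat07}.

\begin{lemma}\label{gibbs}
The function $G_{\pi}$ is finite and nonincreasing. Moreover:
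\begin{enumerate}
\item[(i)] if $t\geq G_{\pi}(\lambda/2)$, then
$\pi_{\exp(-\lambda R)}\bigl(e^{\lambda(R-t)_{+}/2}\bigr)\leq2$;
\item[(ii)] if $\pi(\{\theta\})\geq w>0$, then
$G_{\pi}(\lambda)\leq R(\theta)+\lambda^{-1}\log(1/w)$.
\end{enumerate}
\end{lemma}

\subsection{A robust posterior}

\begin{dfn}
For a probability measure $\pi$ on $\Theta$, $\lambda>0$ and $b\in\{1,2,3,4\}$,
let
$$ \widehat{R}^{b}_{\lambda,\pi}(\theta)=\frac{1}{\lambda}\log
\int_{\Theta}\exp\bigl[S^{b}_{\lambda}(\theta,\theta')\bigr]\pi(d\theta'),
\qquad
\rho^{b}_{\lambda,\pi}=\pi_{\exp(-\lambda\widehat{R}^{b}_{\lambda,\pi})}. $$
\end{dfn}

Both are well defined since $|S^{b}_{\lambda}|\leq n$. Up to the choice of the
truncation function, $\rho^{b}_{\lambda,\pi}$ is the posterior of Audibert and
Catoni \cite[Section 2]{AC}, and \eqref{draw} below is a variant of their
localized bound. We also need \eqref{potential}, which says that
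$\widehat{R}^{b}_{\lambda,\pi}$ estimates $R$ up to an additive constant. The free
parameter $m$ shows that the tails become thinner when $v_{\lambda}$ is small.

\begin{thm}\label{posterior}
Let $\pi$ be non-random. Let $m\geq1$, $z\geq0$ and $t\geq G_{\pi}(\lambda/2)$
satisfy
\begin{equation}\label{H}
e^{m}v_{\lambda}\leq z+\frac{\lambda}{4}(R-t)_{+}\quad\text{on }\Theta.
\end{equation}
Put $\Lambda=\lambda^{-1}\log\pi(e^{-\lambda R})$. For all $\theta\in\Theta$ and
$y\geq0$,
\begin{equation}\label{potential}
\PP\Bigl(\bigl|\widehat{R}^{b}_{\lambda,\pi}(\theta)-\Lambda-R(\theta)\bigr|>y\Bigr)
\leq4\exp\Bigl\{2z+\frac{\lambda}{4}\bigl(R(\theta)-t\bigr)_{+}-m\lambda y\Bigr\}.
\end{equation}
If $\tilde{\theta}$ is drawn from $\rho^{b}_{\lambda,\pi}$, then for all $y\geq0$,
\begin{equation}\label{draw}
\PP\bigl(R(\tilde{\theta})>t+y\bigr)\leq4\exp\bigl(2z-\lambda y/8\bigr).
\end{equation}
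\end{thm}

Both results are proved in subsection \ref{prooffixed}.

\section{Application to model selection}\label{selection}

\subsection{The algorithm}

\begin{dfn}
Fix $\varepsilon\in(0,1)$. We set
$$ x=\log\frac{9}{\varepsilon},\qquad L=\lceil\log_{2}(2N)\rceil,\qquad
\mathcal{S}=\{s\in\mathbb{Z}:s\leq L\}, $$
and, for $(k,s)\in\mathcal{S}^{2}$,
$$ \pen_{k}(s)=2^{-k}x\,\bigl(4+|s-k|\bigr). $$
\end{dfn}

\begin{dfn}[The estimator]
The estimator $\hat{\theta}$ is built in four steps, one for each block.

\emph{Step 1.} For $i\in I$ and $s\in\mathcal{S}$, draw $\theta_{i,s}$ from
$\rho^{1}_{2^{s},\pi^{i}}$.

\emph{Step 2.} For $s\in\mathcal{S}$, let
$\mu_{s}=\sum_{i}\mu(i)\delta_{\theta_{i,s}}$ and draw $\vartheta_{s}$ from
$\rho^{2}_{2^{s},\mu_{s}}$.

\emph{Step 3.} For $k\in\mathcal{S}$, let $\nu_{k}$ be the probability measure
proportional to $\sum_{s\in\mathcal{S}}2^{-|s-k|}\delta_{\vartheta_{s}}$. Let
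$s_{k}$ be the largest minimizer over $\mathcal{S}$ of
$$ s\mapsto\widehat{R}^{3}_{2^{k},\nu_{k}}(\vartheta_{s})+\pen_{k}(s). $$
It exists because the first term is bounded. Set $\xi_{k}=\vartheta_{s_{k}}$ and
$w_{k}=\pen_{k}(s_{k})$.

\emph{Step 4.} Call a pair $k<k'$ of elements of $\mathcal{S}$ an \emph{alarm} if
$$ 2^{-k}S^{4}_{2^{k}}(\xi_{k'},\xi_{k})>0.8\,w_{k}. $$
Let $\hat{k}$ be the largest element of $\mathcal{S}$ such that no pair
$k<k'\leq\hat{k}$ is an alarm (and $\hat{k}=L$ if there is no such element). Set
$\hat{\theta}=\xi_{\hat{k}}$.
\end{dfn}

Steps 1 and 2 leave one candidate for each temperature. In Step 3, $2^{-k}x$ is a
guess of the noise level, and the penalty is smallest at the temperature that
matches the guess. Step 4 lowers the guess until the data contradict it.

A guess that is too low can produce many bad candidates, and with heavy tails
some of them may look good on the last block. Since we stop at the first alarm,
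only the \emph{first} bad candidate has to be detected, which needs no union
bound. The comparisons are of Lepski's type \cite{Lep}, and this stopping argument
is the principle of fixed-sequence testing \cite{MHL}.

\subsection{The cost of choosing the temperature}

The following result applies to any family of candidates.

\begin{thm}\label{temperature}
For every $p\in(1,2]$ there is $\eta_{p}\in(0,10^{-3}]$ with the following
property. Let $\hat{\theta}$ be obtained by applying Steps 3 and 4 to a
non-random family $(\vartheta_{s})_{s\in\mathcal{S}}$. Suppose that
$s^{*}\in\mathcal{S}$, $t\geq R(\vartheta_{s^{*}})$ and $\tau\geq2^{-s^{*}}x$
satisfy
\begin{equation}\label{safe}
v_{2^{s^{*}}}\leq\eta_{p}\,2^{s^{*}}\bigl[\tau+(R-t)_{+}\bigr]
\quad\text{on }\Theta.
\end{equation}
Then, with probability at least $1-e^{-x}$,
$$ R(\hat{\theta})\leq t+\frac{48\,\tau}{p-1}. $$
\end{thm}

The proof is in subsection \ref{prooftemp}.

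\subsection{Oracle inequalities}

We first give a bound that involves a single temperature. It assumes neither a
finite dimension nor a particular shape for the margin.

\begin{thm}\label{general}
Let $p\in(1,2]$ and $K_{p}=56/\eta_{p}$. Let $i\in I$, $\beta\in(0,N]$, and let
$t$ and $\tau$ be real numbers such that
$$ t\geq\pi^{i}_{\exp(-\beta R)}(R),\qquad
\tau\geq\frac{1}{\beta}\log\frac{9}{\varepsilon\mu(i)}, $$
and
\begin{equation}\label{cond}
\forall\theta\in\Theta,\qquad
K_{p}\Bigl(\frac{\beta}{N}\Bigr)^{p-1}V_{p}(\theta)
\leq\tau+\bigl(R(\theta)-t\bigr)_{+}.
\end{equation}
Then, with probability at least $1-\varepsilon$,
$$ R(\hat{\theta})\leq t+\frac{600\,\tau}{p-1}. $$
\end{thm}

Optimizing $\beta$ under the margin assumption gives the main theorem.

\begin{dfn}
For $\Delta\geq0$, $u>0$ and $i\in I$, let
$$ \varphi_{p,\kappa}(\Delta,u)=\max\Bigl\{\Delta^{\frac{1}{p\kappa}}u^{\frac{p-1}{p}},\,
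u^{\frac{\kappa(p-1)}{p\kappa-1}}\Bigr\},\qquad
u_{i}=\frac{1}{N}\Bigl(d_{i}+\log\frac{9}{\varepsilon\mu(i)}\Bigr). $$
\end{dfn}

\begin{thm}\label{main}
Suppose that $\MA(p,\kappa,c)$ holds for some $p\in(1,2]$, $\kappa\geq1$ and
$c>0$. Then, with probability at least $1-\varepsilon$,
$$ R(\hat{\theta})\leq\inf_{i\in I:\,u_{i}\leq1}
\bigl\{R_{i}+\mathcal{C}\,\varphi_{p,\kappa}(\Delta_{i},u_{i})\bigr\},
\qquad
\mathcal{C}=\frac{601}{p-1}\bigl[2K_{p}\max(1,c)\bigr]^{\frac{1}{p-1}}. $$
\end{thm}

Both theorems are proved in subsection \ref{proofmain}. The restriction
$u_{i}\leq1$ loses nothing against \eqref{old}, because for a bounded loss the
other indices give trivial bounds.

\begin{exm}[Least squares]
Take a single model, a compact convex set $\Theta\subset\mathbb{R}^{d}$ with
nonempty interior, and the uniform prior $\pi$. Let $f_{\theta}$ be bounded
functions, linear in $\theta$, with $|f_{\theta}-f_{\theta'}|\leq H$. For
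$Z=(X,Y)$, let $\ell_{\theta}(Z)=f_{\theta}(X)^{2}-2Yf_{\theta}(X)$, and suppose
that $\EE[\,|Y-f_{\ot}(X)|^{p}\mid X]\leq\sigma^{p}$.

By convexity, $P[(f_{\theta}-f_{\ot})^{2}]\leq R(\theta)-R(\ot)$. Factorizing
$\ell_{\theta}-\ell_{\ot}$ gives
$V_{p}(\theta)\leq(H+2\sigma)^{p}P(|f_{\theta}-f_{\ot}|^{p})$. Hence
$\MA(p,2/p,(H+2\sigma)^{2})$ holds. The substitution $\theta=\ot+y/\beta$ and the
convexity of $R$ show that $\beta^{d}\pi(e^{-\beta[R-R(\ot)]})$ is nondecreasing
in $\beta$, so the dimension is at most $d$. If $d+\log(9/\varepsilon)\leq N$,
then with probability at least $1-\varepsilon$,
$$ R(\hat{\theta})-R(\ot)\leq\mathcal{C}
\Bigl(\frac{d+\log(9/\varepsilon)}{N}\Bigr)^{\frac{2(p-1)}{p}}. $$
For $p=2$ and $H+2\sigma\geq1$, this is the bound of \cite[Theorem 2.1]{AC} up to
a universal factor, obtained without knowing $H$ or $\sigma$.
\end{exm}

\begin{rmk}[Infinite dimension]
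Suppose that $\MA(2,\kappa,c)$ holds and that, for some $i$ and
$\alpha\in(0,1)$, we only have $G_{\pi^{i}}(\beta)-R(\ot)=O(\beta^{-\alpha})$.
Then $d_{i}$ may be infinite. Theorem \ref{general} still applies, with $\beta$ a
small multiple of $N^{\kappa/(\kappa+\alpha\kappa-\alpha)}$, $\tau$ a large
multiple of $\beta^{-\alpha}$ and $t=R(\ot)+\tau$. For fixed $\varepsilon$ it gives
the rate $N^{-\alpha\kappa/(\kappa+\alpha\kappa-\alpha)}$.
\end{rmk}

\begin{rmk}[Non-identical distributions]\label{noniid}
If the $Z_{j}$ are independent with distributions $P_{j}$, and
$\frac1n\sum_{j\in B_{b}}P_{j}=P$ for each of the four blocks, then Lemma
\ref{laplace} holds with the same proof. So do all our upper bounds. Arbitrary
$P_{j}$ are not covered.
\end{rmk}

\subsection{Optimality of the rate}

\begin{thm}\label{lower}
Let $p\in(1,2]$, $\kappa\geq1$, $\Delta\in[0,1]$, $\varepsilon\in(0,1/8]$, and let
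$M\geq2$ be an integer with $u=\log(M/\varepsilon)/N\leq1$. Take
$\Theta=\{0,\dots,M\}$, $\mathcal{Z}=\mathbb{R}^{M}$, $\ell_{0}=0$ and
$\ell_{k}(z)=z_{k}$. For every randomized estimator $\tilde{\theta}$ with values
in $\{1,\dots,M\}$, there is a distribution $P$ for which $\ot=0$,
$\MA(p,\kappa,4^{\kappa})$ holds, $\min_{k\geq1}R(k)=\Delta$, and
$$ \PP\Bigl(R(\tilde{\theta})\geq\Delta+\tfrac18\varphi_{p,\kappa}(\Delta,u)\Bigr)
>\varepsilon. $$
\end{thm}

The proof is in subsection \ref{prooflower}. We may view $\{1,\dots,M\}$ as one
model with the uniform prior, whose dimension is at most $\log M$ by Lemma
\ref{gibbs}(ii). We may also view it as $M$ models of dimension $0$ and weight
$1/M$. So, for estimators with values in the union of the models, the dependence
of Theorem \ref{main} on $N$, $\Delta_{i}$, $d_{i}$, $\mu(i)$ and $\varepsilon$
cannot be improved in general, even when $p$, $\kappa$ and $c$ are known.

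\section{Conclusion}

For i.i.d.\ observations, the margin assumption is sufficient by itself for
localized model selection with leading constant one. Adapting to its three
parameters and to the dimensions costs only a constant factor. The result is
theoretical: the constants are large, we make no claim about computation, and,
unlike \cite{Alq}, we give no observable bound on the risk. We do not know whether
Theorem \ref{main} holds for arbitrary independent observations.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{gibbs} and Theorem \ref{posterior}}
\label{prooffixed}

In this subsection we write $\pi_{\lambda}=\pi_{\exp(-\lambda R)}$.

\begin{proof}[Proof of Lemma \ref{gibbs}]
Since $R$ is finite and bounded below, it has moments of all orders under
$\pi_{\lambda}$, and $-G_{\pi}'(\lambda)$ is its variance. By Jensen's inequality,
$$ \pi_{\lambda}\bigl(e^{\lambda R/2}\bigr)
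=\frac{1}{\pi_{\lambda/2}(e^{-\lambda R/2})}
\leq e^{\lambda G_{\pi}(\lambda/2)/2}. $$
Together with $e^{y_{+}}\leq1+e^{y}$, this gives (i). The Kullback--Leibler
divergence of $\pi_{\lambda}$ with respect to $\pi$ is nonnegative and equals
$-\lambda G_{\pi}(\lambda)-\log\pi(e^{-\lambda R})$. As
$\pi(e^{-\lambda R})\geq we^{-\lambda R(\theta)}$, this gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{posterior}]
Let $h=(R-t)_{+}$ and
$T=\exp\{\lambda(\widehat{R}^{b}_{\lambda,\pi}-\Lambda-R)\}$. Then
$$ T(\theta)=\int_{\Theta}\exp\bigl\{S^{b}_{\lambda}(\theta,\theta')
-\lambda[R(\theta)-R(\theta')]\bigr\}\,\pi_{\lambda}(d\theta'). $$
The maps $y\mapsto y^{m}$ and $y\mapsto y^{-m}$ are convex on $(0,\infty)$.
Jensen's inequality and Lemma \ref{laplace}, followed by \eqref{H} and Lemma
\ref{gibbs}(i), give
\begin{equation}\label{moments}
\EE\bigl[T(\theta)^{\pm m}\bigr]
\leq\exp\bigl(e^{m}v_{\lambda}(\theta)\bigr)\,
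\pi_{\lambda}\bigl[\exp(e^{m}v_{\lambda})\bigr]
\leq2e^{2z+\lambda h(\theta)/4}.
\end{equation}
Markov's inequality for each sign proves \eqref{potential}.

Condition \eqref{H} remains true if $m$ is replaced by $1$, hence so does
\eqref{moments}. Let $W=\pi_{\lambda}(1/T)$ and
$W_{y}=\pi_{\lambda}(\mathbf{1}_{\{h>y\}}/T)$, so that
$\rho^{b}_{\lambda,\pi}(h>y)=W_{y}/W$. Jensen's inequality gives
$1/W\leq\pi_{\lambda}(T)$. By \eqref{moments} and Lemma \ref{gibbs}(i),
$$ \EE(1/W)\leq4e^{2z},\qquad
\EE(W_{y})\leq2e^{2z-\lambda y/4}\pi_{\lambda}\bigl(e^{\lambda h/2}\bigr)
\leq4e^{2z-\lambda y/4}. $$
Since $W_{y}/W\leq1$, the Cauchy--Schwarz inequality yields
$$ \EE(W_{y}/W)\leq\EE\sqrt{W_{y}/W}\leq\sqrt{\EE(W_{y})\,\EE(1/W)}
\leq4e^{2z-\lambda y/8}, $$
which is \eqref{draw}.
\end{proof}

\subsection{Proof of Theorem \ref{temperature}}\label{prooftemp}

Let $a=(p-1)/2\in(0,1/2]$. For integers $j\geq0$, let $m_{j}=m_{0}+aj\log2$, where
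$m_{0}\geq10$ depends only on $p$ and is so large that
$\sum_{j\geq0}(13+j)e^{3-0.4m_{j}}\leq1$. We set
$$ \eta_{p}=\frac{a}{7}e^{-m_{0}}\leq10^{-3},\qquad
\gamma_{j}=\exp\{x(2-0.4\,m_{j})\}. $$
Since $x\geq1$ and $3-0.4m_{j}<0$, we have $\gamma_{j}\leq e^{-x}e^{3-0.4m_{j}}$,
and so
\begin{equation}\label{sum}
\sum_{j\geq0}(13+j)\gamma_{j}\leq e^{-x}.
\end{equation}
Let $k_{0}$ be the largest integer $k\leq s^{*}$ such that
$2^{k-2a(s^{*}-k)}\tau\leq x$. This index is non-random and corresponds to the
right guess of the noise level. For $k\leq k_{0}$ we set
$$ t_{k}=t+2\pen_{k}(s^{*}),\qquad h_{k}=(R-t_{k})_{+}. $$

Lemma \ref{scales} checks that Theorem \ref{posterior} applies at every
$k\leq k_{0}$, with an exponent $m$ that grows as $k$ decreases. Lemma
\ref{stepthree} deduces that Step 3 succeeds at all these indices simultaneously.
We then study Step 4.

\begin{lemma}\label{scales}
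We have $t_{k_{0}}\leq t+48\tau/(p-1)$. For $j\geq0$ and $k=k_{0}-j$, we have
$t_{k}\geq G_{\nu_{k}}(2^{k-1})$ and
\begin{equation}\label{Hk}
e^{m_{j}}v_{2^{k}}\leq x+\frac{2^{k}}{4}h_{k}\quad\text{on }\Theta.
\end{equation}
\end{lemma}

\begin{proof}
We use the elementary bound
\begin{equation}\label{elem}
\forall l\geq0,\qquad(4+l)2^{-al}\leq4+1/a\leq3/a.
\end{equation}
Let $l_{0}=s^{*}-k_{0}$. Then $2^{-k_{0}}x\leq4\cdot2^{-2al_{0}}\tau$. This follows
from the assumption on $\tau$ if $l_{0}=0$, and from the maximality of $k_{0}$ and
$2^{1+2a}\leq4$ otherwise. Hence
$$ t_{k_{0}}-t\leq8(4+l_{0})2^{-2al_{0}}\tau\leq24\tau/a=48\tau/(p-1). $$

Now let $k=k_{0}-j$ and $l=s^{*}-k\geq j$. The measure $\nu_{k}$ gives mass at
least $2^{-l}/3$ to $\vartheta_{s^{*}}$. By Lemma \ref{gibbs}(ii),
$$ G_{\nu_{k}}(2^{k-1})\leq t+2^{1-k}(\log3+l\log2)\leq t_{k}. $$

Finally, $v_{2^{k}}=2^{-pl}v_{2^{s^{*}}}$, and the definition of $k_{0}$ gives
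$2^{k-2al}\tau\leq2^{-(1+2a)j}x$. By \eqref{safe}, \eqref{elem} and $l\geq j$,
\begin{align*}
v_{2^{k}}&\leq\eta_{p}\,2^{k-2al}\bigl[\tau+2\pen_{k}(s^{*})+h_{k}\bigr]\\
&\leq\eta_{p}\bigl[2^{-(1+2a)j}x+2x(4+l)2^{-2al}+2^{k-2al}h_{k}\bigr]
\leq\eta_{p}\,2^{-aj}\Bigl[\frac{7x}{a}+2^{k}h_{k}\Bigr].
\end{align*}
As $e^{m_{j}}\eta_{p}2^{-aj}=a/7\leq1/4$, this proves \eqref{Hk}.
\end{proof}

\begin{lemma}\label{stepthree}
There is an event $\Omega$, determined by the third block and of probability at
least $1-12\sum_{j\geq0}\gamma_{j}$, on which
\begin{align}
R(\xi_{k})+0.9\,w_{k}&\leq t_{k}&&\text{for all }k\leq k_{0},\label{good}\\
R(\xi_{k'})-R(\xi_{k})&\leq0.7\,w_{k}&&\text{for all }k<k'\leq k_{0}.\label{mono}
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda_{k}=2^{-k}\log\nu_{k}(e^{-2^{k}R})$. Let $\Omega$ be the event that,
for all $k\leq k_{0}$ and $s\in\mathcal{S}$,
$$ \bigl|\widehat{R}^{3}_{2^{k},\nu_{k}}(\vartheta_{s})-\Lambda_{k}
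-R(\vartheta_{s})\bigr|\leq0.1\bigl[\pen_{k}(s)+h_{k}(\vartheta_{s})\bigr]. $$
Fix $k=k_{0}-j$ and $s$. By Lemma \ref{scales}, \eqref{potential} applies with
$m=m_{j}\geq10$, $z=x$ and $t_{k}$ in place of $t$. So the last inequality fails
with probability at most
$$ 4\exp\Bigl\{2x+\frac{2^{k}}{4}h_{k}(\vartheta_{s})
-\frac{m_{j}}{10}\bigl[x(4+|s-k|)+2^{k}h_{k}(\vartheta_{s})\bigr]\Bigr\}
\leq4\gamma_{j}e^{-|s-k|}. $$
Since $\sum_{s}e^{-|s-k|}\leq3$, the probability of $\Omega$ is as claimed.

On $\Omega$, the definition of $s_{k}$ gives, for $k\leq k_{0}$ and
$s\in\mathcal{S}$,
\begin{equation}\label{basic}
R(\xi_{k})-0.1\,h_{k}(\xi_{k})+0.9\,w_{k}
\leq R(\vartheta_{s})+0.1\,h_{k}(\vartheta_{s})+1.1\pen_{k}(s).
\end{equation}
For $s=s^{*}$ we have $h_{k}(\vartheta_{s})=0$, and the right-hand side is at most
$t_{k}$. If $h_{k}(\xi_{k})$ were positive, the left-hand side would equal
$t_{k}+0.9\,h_{k}(\xi_{k})+0.9\,w_{k}>t_{k}$. Hence $h_{k}(\xi_{k})=0$, and
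\eqref{good} follows. Moreover,
\begin{equation}\label{all}
\forall s\in\mathcal{S},\qquad R(\xi_{k})\leq R(\vartheta_{s})+1.1\pen_{k}(s).
\end{equation}
Indeed, this follows from \eqref{basic} when $R(\vartheta_{s})\leq t_{k}$, and from
\eqref{good} otherwise.

The penalties satisfy $\pen_{k+1}(s)\leq\frac58\pen_{k}(s)$. For
$k<k'\leq k_{0}$, apply \eqref{all} at the index $k'$ with $s=s_{k}$. This gives
$R(\xi_{k'})\leq R(\xi_{k})+1.1\cdot\frac58\,w_{k}$, which implies \eqref{mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{temperature}]
We condition on the third block and suppose that $\Omega$ holds. The $\xi_{k}$ and
$w_{k}$ are then fixed, and $2^{k}w_{k}\geq4x$.

\textbf{No early alarm.} Let $k=k_{0}-j<k'\leq k_{0}$. By \eqref{good} and
\eqref{mono}, $h_{k}$ vanishes at $\xi_{k}$ and at $\xi_{k'}$. By \eqref{mono}, an
alarm at $(k,k')$ implies
$$ S^{4}_{2^{k}}(\xi_{k'},\xi_{k})-2^{k}\bigl[R(\xi_{k'})-R(\xi_{k})\bigr]
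>0.1\cdot2^{k}w_{k}\geq0.4\,x. $$
By Lemma \ref{laplace} with $m=m_{j}$ and by \eqref{Hk}, this has probability at
most $\exp(2x-0.4\,m_{j}x)=\gamma_{j}$. There are $j$ values of $k'$ for each $j$.
So, except with probability $\sum_{j}j\gamma_{j}$, no pair $k<k'\leq k_{0}$ is an
alarm.

\textbf{The first bad candidate is detected.} Let $k_{1}$ be the smallest
$k\in\{k_{0}+1,\dots,L\}$ such that $R(\xi_{k})>t_{k_{0}}$, with $k_{1}=L+1$ if
there is none. This index does not depend on the fourth block. Suppose that
$k_{1}\leq L$, and write $\lambda=2^{k_{0}}$ and $g=h_{k_{0}}(\xi_{k_{1}})$. By
\eqref{good}, $h_{k_{0}}(\xi_{k_{0}})=0$ and
$R(\xi_{k_{1}})-R(\xi_{k_{0}})\geq g+0.9\,w_{k_{0}}$. If $(k_{0},k_{1})$ is not an
alarm, then
$$ S^{4}_{\lambda}(\xi_{k_{1}},\xi_{k_{0}})
-\lambda\bigl[R(\xi_{k_{1}})-R(\xi_{k_{0}})\bigr]\leq-\lambda g-0.4\,x. $$
By Lemma \ref{laplace} with $m=-m_{0}$ and by \eqref{Hk}, this has probability at
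most
$$ \exp\bigl\{2x+\lambda g/4-m_{0}(\lambda g+0.4\,x)\bigr\}\leq\gamma_{0}. $$

\textbf{Conclusion.} By \eqref{sum}, the complement of $\Omega$ and the two
exceptional events above have total probability at most $e^{-x}$. Outside them,
$k_{0}\leq\hat{k}<k_{1}$. By \eqref{good} and the definition of $k_{1}$, it
follows that $R(\hat{\theta})\leq t_{k_{0}}$. Lemma \ref{scales} bounds $t_{k_{0}}$
as required.
\end{proof}

\subsection{Proof of Theorems \ref{general} and \ref{main}}\label{proofmain}

\begin{proof}[Proof of Theorem \ref{general}]
Let $s^{*}=\lceil\log_{2}(2\beta)\rceil\in\mathcal{S}$ and
$\lambda=2^{s^{*}}\in[2\beta,4\beta)$. Then
\begin{equation}\label{lt}
\lambda\tau/2\geq x+\log(1/\mu(i)).
\end{equation}
Since $n\geq N/7$, we have $\lambda/n\leq28\beta/N$. Hence \eqref{cond} gives
\begin{equation}\label{vl}
v_{\lambda}=2\lambda\Bigl(\frac{\lambda}{n}\Bigr)^{p-1}V_{p}
\leq56\lambda\Bigl(\frac{\beta}{N}\Bigr)^{p-1}V_{p}
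\leq\eta_{p}\lambda\bigl[\tau+(R-t)_{+}\bigr].
\end{equation}
Put $z=7e\eta_{p}\lambda\tau$. As $\eta_{p}\leq10^{-3}$, \eqref{vl} shows that
\eqref{H} holds with $m=1$ and this $z$, both for the threshold $t$ and for the
threshold $t+6\tau$. Also $2z\leq\lambda\tau/8$, so that for $y=5\tau$ the
right-hand side of \eqref{draw} is at most $4e^{-\lambda\tau/2}\leq4e^{-x}$.

\textbf{Step 1.} We have $t\geq G_{\pi^{i}}(\beta)\geq G_{\pi^{i}}(\lambda/2)$. By
\eqref{draw}, $R(\theta_{i,s^{*}})\leq t+5\tau$ except with probability $4e^{-x}$.

\textbf{Step 2.} Condition on the first block and on the draws of Step 1, and
suppose that this inequality holds. By Lemma \ref{gibbs}(ii) and \eqref{lt},
$$ G_{\mu_{s^{*}}}(\lambda/2)\leq t+5\tau+\frac{2}{\lambda}\log\frac{1}{\mu(i)}
\leq t+6\tau. $$
By \eqref{draw} on the second block, $R(\vartheta_{s^{*}})\leq t+11\tau$ except
with probability $4e^{-x}$.

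\textbf{Steps 3 and 4.} Condition on the first two blocks and on all the draws,
and suppose that $R(\vartheta_{s^{*}})\leq t+11\tau$. By \eqref{lt} and
\eqref{vl}, Theorem \ref{temperature} applies with $(t+11\tau,12\tau)$ in place of
$(t,\tau)$. Except with probability $e^{-x}$,
$$ R(\hat{\theta})\leq t+11\tau+\frac{576\,\tau}{p-1}\leq t+\frac{600\,\tau}{p-1}. $$
The three failure probabilities add up to at most $9e^{-x}=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $i$ with $u=u_{i}\leq1$. Write $\Delta=\Delta_{i}$,
$\varphi=\varphi_{p,\kappa}(\Delta,u)$ and
$A=[2K_{p}\max(1,c)]^{1/(p-1)}\geq1$. We choose
$$ \tau=A\varphi,\qquad\beta=\frac{Nu}{\tau},\qquad t=R_{i}+\tau. $$
Since $\kappa(p-1)\leq p\kappa-1$, we have $\varphi\geq u$, so $\beta\leq N$. From
$\beta\tau=d_{i}+\log\frac{9}{\varepsilon\mu(i)}$ we get the condition on $\tau$ in
Theorem \ref{general}, and also $G_{\pi^{i}}(\beta)\leq R_{i}+d_{i}/\beta\leq t$.

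It remains to check \eqref{cond}. Let $\theta\in\Theta$ and
$h=(R(\theta)-t)_{+}$. Then
$$ R(\theta)-R(\ot)\leq\Delta+\tau+h\leq(\Delta+\tau)(1+h/\tau). $$
As $\kappa\geq1$, the margin assumption gives
$$ V_{p}(\theta)\leq\max(1,c)\bigl(\Delta^{1/\kappa}+\tau^{1/\kappa}\bigr)(1+h/\tau). $$
By the definition of $\varphi$, we have $u^{p-1}\Delta^{1/\kappa}\leq\varphi^{p}$
and $u^{p-1}\leq\varphi^{p-1/\kappa}$. Therefore
$$ u^{p-1}\bigl(\Delta^{1/\kappa}+\tau^{1/\kappa}\bigr)
\leq\bigl(A^{-p}+A^{1/\kappa-p}\bigr)\tau^{p}\leq2A^{1-p}\tau^{p}. $$
Since $\beta/N=u/\tau$, we obtain
$$ K_{p}\Bigl(\frac{\beta}{N}\Bigr)^{p-1}V_{p}(\theta)
\leq2K_{p}\max(1,c)A^{1-p}(\tau+h)=\tau+h. $$

Theorem \ref{general} now shows that
$\PP\bigl(R(\hat{\theta})>R_{i}+\mathcal{C}\varphi_{p,\kappa}(\Delta_{i},u_{i})\bigr)
\leq\varepsilon$. These thresholds are non-random and $\hat{\theta}$ does not
depend on $i$. Taking a sequence of indices along which they decrease to their
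infimum, we conclude by monotone convergence.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

We hide part of the mean in a rare large value, as in the lower bounds for mean
estimation of Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $w=N^{-1}\log\frac{M-1}{4\varepsilon}$. As $M/\varepsilon\geq16$, we have
$$ \frac{M}{\varepsilon}\geq\frac{M-1}{4\varepsilon}\geq\frac{M}{8\varepsilon}
\geq\Bigl(\frac{M}{\varepsilon}\Bigr)^{1/4}, $$
so $u/4\leq w\leq1$. Let $\alpha=1-e^{-w}\geq w/2\geq u/8$ and
$g=\varphi_{p,\kappa}(\Delta,\alpha)$. Both exponents of $u$ in
$\varphi_{p,\kappa}$ lie in $(0,1]$, so $g\geq\varphi_{p,\kappa}(\Delta,u)/8$.

For $k\in\{1,\dots,M\}$, let $P^{(k)}$ be the following distribution with
independent coordinates. Coordinate $k$ equals $\Delta$. Every other coordinate
equals $\Delta+g/\alpha$ with probability $\alpha$, and $\Delta$ otherwise. Then
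$\ot=0$ is a minimizer, $R(k)=\Delta$, and $R(l)=\Delta+g$ for $l\notin\{0,k\}$.
We have $V_{p}(k)=\Delta^{p}\leq\Delta^{1/\kappa}$. By the definition of $g$, the
number $g^{p}\alpha^{1-p}$ equals either $\Delta^{1/\kappa}$ or $g^{1/\kappa}$. Thus
$$ V_{p}(l)\leq2\Delta^{p}+2g^{p}\alpha^{1-p}\leq4(\Delta+g)^{1/\kappa}, $$
and $\MA(p,\kappa,4^{\kappa})$ holds.

Draw $k$ uniformly, and then the sample from $P^{(k)}$. Call a coordinate
\emph{silent} if it equals $\Delta$ in all $N$ observations. The likelihood of $k$
is zero if $k$ is not silent, and it takes the same value at all silent $k$. Given
the sample, $k$ is therefore uniform among the silent coordinates. Given $k$, the
other coordinates are silent independently, each with probability
$(1-\alpha)^{N}=4\varepsilon/(M-1)$. So there are at least two silent coordinates
with probability at least $1-e^{-4\varepsilon}\geq3\varepsilon$, and
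$\PP(\tilde{\theta}\neq k)\geq3\varepsilon/2$. The same bound holds under $P^{(k)}$
for at least one $k$, and $R(\tilde{\theta})=\Delta+g$ whenever
$\tilde{\theta}\neq k$.
\end{proof}

\end{document}
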